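# Outlier eigenvalues created by ranking in large dimensional Spearman's correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spearman's rank correlation matrix always has the same limiting spectral distribution as the oracle matrix built from the true marginal distributions. We ask whether the two matrices also share their largest eigenvalues, and show that they need not. For arbitrary dependence with a bounded population Spearman matrix, Spearman's matrix is close to the centered oracle in spectral norm if and only if almost all pairs of features are asymptotically independent. For conditionally i.i.d. features, we find the joint limit law of the largest eigenvalues. Ranking can turn a one-factor model into one with arbitrarily many outliers, and it can create an outlier when the population Pearson, Kendall and Spearman matrices are all the identity. When Spearman's rho vanishes, the largest eigenvalue has a deterministic limit if and only if Kendall's tau vanishes too.

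## 1. Introduction

The number of factors in a high dimensional data set is often estimated by counting the eigenvalues of a correlation matrix that lie above the bulk. Heavy tails can add false outliers to this count [13]. Spearman's rank correlation matrix $\boldsymbol\rho_n$ is therefore used as a robust substitute in principal component and factor analysis [11, 16].

For independent features, Bai and Zhou [2] found the limiting spectral distribution (LSD) of $\boldsymbol\rho_n$, Bao et al. [5] studied its linear spectral statistics, and Bao [4] obtained the Tracy–Widom limit. For dependent features, $\boldsymbol\rho_n$ is usually compared with the oracle matrix $W_n$, in which the true marginal distribution functions replace the empirical ones. Wu and Wang [19] proved that the two matrices have the same LSD under any dependence, and computed it for Gaussian copulas. Bouchaud et al. [6] used this comparison for scale mixtures and general latent variable models. They also noted that a nonzero conditional mean gives an eigenvalue of order $p$.

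Results beyond the LSD concern particular families. Mitra and Zhang [14] bounded the spectral norm error under Gaussian copulas. Qiu, Li and Yao [16] showed that each eigenvalue of $\boldsymbol\rho_n$ is within $O_P(n^{-1/2})$ of that of $W_n$ in a class of weak factor models, and based an estimator of the number of factors on this fact.

Since the comparison of Wu and Wang needs no assumption on the dependence, it is natural to ask whether the same is true at the top of the spectrum. **Can the act of ranking itself create outliers?** We show that it can. We first give a necessary and sufficient condition, with no model for the dependence, for ranking to be negligible in spectral norm. We then determine the limits of the largest eigenvalues throughout the latent variable model of [6]. The new outliers are absent from both the population Spearman matrix and $W_n$, and their locations may stay random in the limit.

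Section 2 isolates the error caused by ranking, and Section 3 studies its spectral norm. Section 4 contains the limit theorem, and Section 5 works out four examples. The proofs are collected in the Appendix.

## 2. Spearman's matrix and the oracle matrix

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $k$th largest eigenvalue and singular value are $\lambda_k$ and $s_k$. The $e_i$ are coordinate vectors and $\mathbf 1$ is a vector of ones. Throughout, $X_1,\dots,X_n\in\mathbb R^p$ are i.i.d. with continuous marginal distribution functions $F_1,\dots,F_p$, and
$$p/n\to y\in(0,\infty).$$

Let $r_{ij}$ be the rank of $x_{ij}$ within feature $j$, and let $u_{ij}=F_j(x_{ij})$. Define
$$R=\sqrt{\tfrac{12}{n^2-1}}\Big(r_{ij}-\tfrac{n+1}2\Big)_{n\times p},\qquad Y=\sqrt{12}\Big(u_{ij}-\tfrac12\Big)_{n\times p}.$$
Let $Y_i^\top$ be the rows of $Y$, and let $Y_c$ be $Y$ with its column means removed. Spearman's matrix, the oracle matrix and the centered oracle matrix are
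$$\boldsymbol\rho_n=\tfrac1nR^\top R,\qquad W_n=\tfrac1nY^\top Y,\qquad \bar W_n=\tfrac1nY_c^\top Y_c .$$
The columns of $R$ are centered, so comparisons in spectral norm are made with $\bar W_n$.

Put $A_{ik}=\operatorname{sign}(X_i-X_k)$. The population Spearman and Kendall matrices are $\Sigma_\rho=\operatorname{cov}(Y_1)$ and $\Sigma_\tau=\operatorname{cov}(A_{12})$. As in [3, 16], we use the remainder in Hoeffding's decomposition [12],
$$b_{ik}=\sqrt3A_{ik}-Y_i+Y_k .$$
Its $j$th coordinate is $\beta(u_{ij}-u_{kj})$, where
$$\beta(t)=\sqrt3(\operatorname{sign}t-2t)=\frac{2\sqrt3}{\pi}\sum_{\nu\ge1}\frac{\sin 2\pi\nu t}{\nu},\qquad |t|<1. \tag{1}$$
Thus $|\beta|\le\sqrt3$, $b_{ik}=-b_{ki}$ and $\mathbb E(b_{12}\mid X_1)=0$. The matrix
$$D=\operatorname{cov}(b_{12})=3\Sigma_\tau-2\Sigma_\rho$$
has unit diagonal, and its entries are the quantities in Daniels' inequality [9].

**Proposition 1.** *Let $\Delta$ be the $n\times p$ matrix with rows $\Delta_i^\top$, where $\Delta_i=n^{-3/2}\sum_kb_{ik}$. Put $L=n^{-1/2}Y^\top\Delta$ and $N=\Delta^\top\Delta$. Then*
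$$\sqrt{1-n^{-2}}\,\frac{R}{\sqrt n}=\frac{Y_c}{\sqrt n}+\Delta,\qquad (1-n^{-2})\boldsymbol\rho_n-\bar W_n=L+L^\top+N. \tag{2}$$
*Moreover $\mathbb E\|\Delta\|_F^2\to y$, and every moment of $n\Delta_{ij}$ and of $\|\Delta\|_F$ is bounded.*

Since $\|\boldsymbol\rho_n\|\le p$, the factor $1-n^{-2}$ never affects our limits. The ranking error $\Delta$ has Frobenius norm of order one, so it cannot move the bulk. Whether it moves individual eigenvalues depends on whether this mass concentrates in a few directions.

## 3. Spectral norm of the ranking error

In this section the law of $X_1$ may change arbitrarily with $p$. Let $C_{jl}$ be the copula of features $j$ and $l$, and set
$$d_p=\frac1{p^2}\sum_{j,l}\ \sup_{u,u'}|C_{jl}(u,u')-uu'| .$$

**Theorem 1.** *We have $\|\Delta\|\to0$ in probability if and only if $d_p\to0$. If $\|\Sigma_\rho\|$ is bounded, then also*
$$\|\boldsymbol\rho_n-\bar W_n\|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad d_p\to0 .$$

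For a Gaussian copula with correlation matrix $\Sigma$, the condition $d_p\to0$ is equivalent to $\operatorname{tr}\Sigma^2=o(p^2)$. This is the hypothesis of Theorem 1 in [19]. Theorem 2 there shows that it is not needed for the LSD, but it is exactly what is needed for $\|\Delta\|\to0$.

In general, small correlations do not suffice. The multivariate $t$ distribution with identity scatter has $\Sigma_\rho=\Sigma_\tau=I$, yet $d_p\not\to0$.

When the approximation fails, the size of the failure is governed by Kendall's matrix.

**Theorem 2.** *Assume that $\|\Sigma_\rho\|$ is bounded.*

(i) *If $\|\Sigma_\tau\|=o(p)$, then*
$$\max_k\Big|\sqrt{\lambda_k(\boldsymbol\rho_n)}-\sqrt{\lambda_k(\bar W_n)}\Big|\le\frac{\sqrt{3y}}{\pi}+o_P(1).$$

(ii) *If $\liminf\|\Sigma_\tau\|/p>0$, then $\liminf\Pr\{\lambda_1(\boldsymbol\rho_n)>x\}>0$ for every $x$.*

Suppose, in the setting of Theorem 2, that $\lambda_1(W_n)$ stays below some constant with probability tending to one. Then $\lambda_1(\boldsymbol\rho_n)$ has the same property if and only if $\|\Sigma_\tau\|=o(p)$.

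## 4. Limiting distribution of the largest eigenvalues

We now consider the model
$$x_{ij}=\Lambda(Z_i,\varepsilon_{ij}). \tag{3}$$
Here $\Lambda$ is a measurable function, the latent vectors $Z_i$ are i.i.d., and the $\varepsilon_{ij}$ are i.i.d. and independent of them. The function and the two laws do not depend on $n$, and the common marginal $F$ is continuous. By de Finetti's theorem, (3) covers every infinite exchangeable sequence of features with a continuous marginal.

Let $U=F(\Lambda(Z,\varepsilon))$, and let $(Z',U')$ be an independent copy of $(Z,U)$. Define
$$m(z)=\sqrt{12}\,\mathbb E(U-\tfrac12\mid Z=z),\qquad v(z)=12\operatorname{var}(U\mid Z=z),$$
$$h(z,z')=\mathbb E\{\operatorname{sign}(U-U')\mid Z=z,Z'=z'\}.$$
Any two features have Spearman correlation $\rho=\mathbb Em(Z)^2$ and Kendall correlation $\tau=\mathbb Eh(Z,Z')^2$. We exclude $\rho=1$, where all features coincide. Then $v_+=\operatorname{ess\,sup}v(Z)>0$. Put
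$$\psi(a)=ya+a\,\mathbb E\frac{v(Z)}{a-v(Z)}\quad(a>v_+),\qquad \Psi(\alpha)=\inf_{a>\alpha}\psi(a),\qquad \lambda_+=\Psi(v_+). \tag{4}$$
By [18], $\lambda_+$ is the right edge of the LSD found in [6]. Since $\psi$ is convex,
$$\Psi(\alpha)>\lambda_+\quad\Longleftrightarrow\quad \alpha>v_+\ \text{ and }\ y>\mathbb E\frac{v(Z)^2}{(\alpha-v(Z))^2}. \tag{5}$$

The outliers are described by operators on $L^2=L^2(\text{law of }Z)$. For $f\in L^2$, let
$$G_f(u)=\mathbb E\{f(Z)I(U\le u)\},\qquad \mathcal Hf(z)=\mathbb E\{h(z,Z)f(Z)\}.$$
Define the nonnegative operator $\mathcal T$ by
$$\langle f,\mathcal Tf\rangle=12\,\mathbb E\operatorname{var}\{f(Z)U-G_f(U)\mid Z\}. \tag{6}$$
Without the term $G_f$, this would be multiplication by $v$. That term records the effect of one observation on the ranks of all the others.

**Proposition 2.** *The operator $\mathcal T$ is multiplication by $v$ plus an integral operator with bounded kernel, and $\mathcal T1=0$. If $\rho=0$ and $\mathbb Ef(Z)=0$, then*
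$$\langle f,\mathcal Tf\rangle=\mathbb E\{v(Z)f(Z)^2\}+24\int_0^1G_f(u)^2du-3\|\mathcal Hf\|^2. \tag{7}$$

Let $\xi$ be a centered Gaussian element of $L^2$ with covariance $3\mathcal H\mathcal H^*$, so that $\mathbb E\|\xi\|^2=3\tau$. When $\rho>0$, let $\Pi$ be the orthogonal projection onto $m^\perp$. Set
$$(\mathcal M,k_0)=\begin{cases}(\mathcal T+\xi\otimes\xi,\ 0),&\rho=0,\\ (\Pi\mathcal T\Pi,\ 1),&\rho>0.\end{cases}$$
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\mathcal M$ above $v_+$, with multiplicity. If there are only finitely many, complete the list with $v_+$. As $\mathcal M$ is a compact perturbation of multiplication by $v$, we have $\alpha_k\downarrow v_+$.

**Theorem 3.** *Assume (3) with $\rho<1$. For every fixed $k\ge1$,*
$$\big(\lambda_{k_0+1}(\boldsymbol\rho_n),\dots,\lambda_{k_0+k}(\boldsymbol\rho_n)\big)\to\big(\Psi(\alpha_1),\dots,\Psi(\alpha_k)\big)\quad\text{in distribution}.$$
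*In contrast, $\lambda_{k_0+k}(W_n)$ and $\lambda_{k_0+k}(\bar W_n)$ tend to $\lambda_+$ in probability. If $\rho>0$, then $\lambda_1(\boldsymbol\rho_n)/p\to\rho$ in probability.*

Every $\alpha_k$ that satisfies (5) therefore gives an outlier due to ranking alone. The proof conditions on the latent variables and applies Hájek's projection [10] to each column of ranks. It then uses the universality theorem of Brailovskaya and van Handel [7] and the spike theorem of Bai and Yao [1].

**Corollary 1.** *Assume (3) with $\rho=0$, so that $\Sigma_\rho=I$.*

(i) *The limit of $\lambda_1(\boldsymbol\rho_n)$ is a constant if and only if $\tau=0$. If $\tau>0$, the limit law has unbounded support for every $y$.*

(ii) *Suppose that $\tau=0$ and $v\equiv1$. Let $C$ be the copula of two features, and let $\theta_1\ge\theta_2\ge\dots\ge0$ be the eigenvalues of the kernel $24\{C(u,u')-uu'\}$ on $L^2[0,1]$. Then, in probability,*
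$$\lambda_k(\boldsymbol\rho_n)\to\begin{cases}(1+\theta_k)(y+1/\theta_k),&\theta_k>y^{-1/2},\\ (1+\sqrt y)^2,&\text{otherwise.}\end{cases}$$

Spearman's rho sees only the integral of $C(u,u')-uu'$. The top eigenvalues of Spearman's matrix see the spectrum of this kernel.

## 5. Discussions and examples

The two parts of $\mathcal M$ have classical relatives. The operator $\mathcal T$ reflects the change in the variance of Wilcoxon's statistic when two populations differ in shape [15]. The random term $\xi$ comes from intransitivity, a known source of paradoxes for rank tests [8]. Indeed, $\rho=0<\tau$ means that the conditional laws behave like intransitive dice: each ties with the pooled population, but some beat others.

**Example 1 (one factor, many outliers).** Let $x_{ij}=Z_i+\varepsilon_{ij}$, with $Z_i$ uniform on $[0,\ell]$ and $\ell>4$. The noise is symmetric on $[-1,1]$, with variance $\sigma^2>0$ and characteristic function $\varphi$. The sample covariance matrix and $W_n$ each have exactly one upper outlier. Define
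$$Q(\omega)=\mathbb E\Big|\varepsilon-\varphi(\omega)\frac{e^{i\omega\varepsilon}-\varphi(\omega)}{i\omega}\Big|^2=\sigma^2+\frac{2\varphi\varphi'}{\omega}+\frac{\varphi^2(1-\varphi^2)}{\omega^2},\qquad Q^*=\sup_{\omega>0}\frac{Q(\omega)}{\sigma^2}.$$
We have $Q^*>1$ whenever $|\varphi|$ is not monotone on $(0,\infty)$, as for uniform noise.

*If $Q^*>1$ and $y>(Q^*-1)^{-2}$, then the limiting number of upper outliers of $\boldsymbol\rho_n$ exceeds any given $k$ once $\ell$ is large enough.*

To see this, note that $F$ is $1/\ell$-Lipschitz and has slope $1/\ell$ on $[1,\ell-1]$. Hence $v_+=12\sigma^2/\ell^2$. Let $f$ be smooth and supported in $[2,\ell-2]$, with $\int f=0$. Then $G_f(F(x))=\tilde f(x)/\ell$, where
$$\tilde f(x)=\int f(z)\Pr(z+\varepsilon\le x)\,dz .$$
The function $\tilde f$ is supported in $[1,\ell-1]$ and has Fourier transform $\varphi\hat f/(i\omega)$. By (6) and Plancherel's identity,
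$$\frac{\langle f,\mathcal Tf\rangle}{\langle f,f\rangle}=\frac{12}{\ell^2}\,\frac{\int_{\mathbb R}\operatorname{var}\{f(z)\varepsilon-\tilde f(z+\varepsilon)\}dz}{\int f^2}=v_+\frac{\int Q|\hat f|^2}{\sigma^2\int|\hat f|^2}.$$

Fix $c$ with $1+y^{-1/2}<c<Q^*$. Smooth compactly supported functions with integral zero are dense in $L^2(\mathbb R)$, so one of them makes the last fraction exceed $c$. For large $\ell$, we can fit $k+1$ widely separated translates of it into $[2,\ell-2]$. They are orthogonal for both quadratic forms, and their span has a $k$-dimensional subspace orthogonal to $m$. Thus $\alpha_k\ge cv_+$, and (5) applies.

For noise equal to $\pm1$, we get $Q(\omega)=\{1-\sin(2\omega)/(2\omega)\}^2$. Taking $2\omega=3\pi/2$ gives $Q^*>1.46$, so $y\ge5$ suffices.

**Example 2 (an outlier without correlation).** Let $Z=\pm1$ with equal probabilities. Given $Z$, let each feature have density $1+Z\chi(|2u-1|)$ on $[0,1]$. Here $\chi=1$ on $[a,a+\frac12]$ and $\chi=-1$ elsewhere, with $a=(\sqrt5-1)/4$.

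The conditional laws are symmetric about $1/2$, so the population Pearson, Kendall and Spearman matrices all equal $I$. The choice of $a$ gives $\int_0^1t^2\chi(t)dt=0$. Hence $v\equiv1$, and the LSD is the standard Marčenko–Pastur law. The kernel in Corollary 1(ii) has rank one, with
$$\theta_1=6\int_0^1\Big(\int_0^t\chi\Big)^2dt=4\{a^3+(\tfrac12-a)^3\}=\frac{7-3\sqrt5}{2}.$$
For $y\ge47$, Spearman's matrix has exactly one upper outlier. The sample covariance matrix of the raw data, which is proportional to $\bar W_n$, has none.

**Example 3 (a random limit).** Let $Z$ be uniform on $[0,2\pi]$. Given $Z$, let each feature have density $1+\chi(u)\cos(8\pi u+Z)$, where $\chi$ equals $1,-1,-1,1$ on the four quarters of $[0,1]$. The perturbation is orthogonal to $1$, $u$ and $u^2$, so $\rho=0$ and $v\equiv1$. Direct integration gives
$$\Pr(U\le u\mid Z=z)=u+\chi(u)\frac{\sin(8\pi u+z)-\sin z}{8\pi},\qquad h(z,z')=\frac{\sin(z'-z)}{8\pi}.$$
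Evaluating (7) in the basis $\sqrt2\cos z,\sqrt2\sin z$, we find
$$\alpha_k=1+\frac{3}{256\pi^2}\,\lambda_k\big\{\operatorname{diag}(7,23)+gg^\top\big\},\qquad k=1,2,\quad g\sim N(0,I_2).$$
Thus $\lambda_1(W_n)\to(1+\sqrt y)^2$, while $\lambda_1(\boldsymbol\rho_n)$ has a nondegenerate limit law for every $y$. The constant is small, so in this example an outlier is rare unless $y$ is of order $10^3$.

**Example 4 (scale mixtures have no upper outliers).** Let $x_{ij}=Z_i\varepsilon_{ij}$, with $Z_i>0$ and symmetric noise. This includes the multivariate $t$ distribution with identity scatter. By symmetry, $\rho=\tau=0$.

Put $a_z(u)=\Pr(U\le u\mid Z=z)-\frac12$. It has the sign of $u-\frac12$, and its modulus is nonincreasing in $z$. Therefore
$$w(z,z')=6-24\int_0^1a_z(u)a_{z'}(u)\,du$$
is nonnegative and nondecreasing in each argument. Integration by parts gives $\mathbb Ew(z,Z)=3+v(z)$. So for $\mathbb Ef=0$, formula (7) becomes
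$$\langle f,\mathcal Tf\rangle+3\|f\|^2=\tfrac12\mathbb E\,w(Z,Z')\{f(Z)-f(Z')\}^2 .$$

Let $\bar w(z)=\operatorname{ess\,sup}w(z,Z')$. By monotonicity, $\mathbb E\bar w(Z)=3+v_+$. Almost surely,
$$w(Z,Z')\le\int_0^\infty I\{\bar w(Z)>t\}I\{\bar w(Z')>t\}dt.$$
The level $t$ contributes at most $\Pr\{\bar w(Z)>t\}\|f\|^2$ to the previous display. Integrating in $t$ gives $\mathcal T\le v_+$, so $\lambda_1(\boldsymbol\rho_n)\to\lambda_+$. Failure of the approximation in Theorem 1 thus need not produce an upper outlier.

**Removing the bias does not help.** Hoeffding's unbiased version of Spearman's matrix, also studied in [19], is $\tilde{\boldsymbol\rho}_n=\{(n+1)\boldsymbol\rho_n-3\boldsymbol\tau_n\}/(n-2)$, where $\boldsymbol\tau_n$ is the sample Kendall matrix. The entries of $\boldsymbol\tau_n$ have variance $O(1/n)$, so under (3)
$$\Big\|\tilde{\boldsymbol\rho}_n-\frac{n+1}{n-2}\boldsymbol\rho_n+\frac{3\tau}{n-2}\mathbf 1\mathbf 1^\top\Big\|_F\to0\quad\text{in probability}.$$
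The correction has rank at most one and bounded norm. It removes at most one outlier in Example 1 and none in Example 2. In Example 3 the largest eigenvalue still exceeds any given level with probability bounded away from zero.

## 6. Appendix

We begin with three lemmas. Put
$$q(t)=1-6|t|+6t^2=\frac3{\pi^2}\sum_{\nu\ne0}\frac{e^{2\pi i\nu t}}{\nu^2},\qquad \kappa_{ik}=\frac1p\sum_jq(u_{ij}-u_{kj}),\qquad \delta_p=\mathbb E\kappa_{12}^2 .$$
Then $|\kappa_{12}|\le1$ and $\mathbb E(\kappa_{12}\mid X_1)=0$. By (1), $\mathbb E(b_{13}^\top b_{23}\mid X_1,X_2)=p\kappa_{12}$.

**Lemma 1.** *We have*
$$y^2\delta_p+o(1)\le\mathbb E\operatorname{tr}N^2\le y^2\delta_p+2n^{-2}\operatorname{tr}D^2+o(1), \tag{8}$$
$$\mathbb E\|\Delta\Delta^\top-pn^{-2}(\kappa_{ik})_{n\times n}\|_F^2\le2n^{-2}\operatorname{tr}D^2+o(1). \tag{9}$$
*If $\|\Sigma_\rho\|$ is bounded, then*
$$\mathbb E\operatorname{tr}(NL)=\tfrac12y^2\delta_p+o(1),\qquad \mathbb E\|n^{-1}YY^\top\Delta\|_F^2=O(1). \tag{10}$$

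**Lemma 2.** *Let $V=V_0+\sum_{i\le n,\,j\le p}w_{ij}e_j^\top$, where $V_0$ is deterministic and the $w_{ij}\in\mathbb R^n$ are independent and centered. Assume $|w_{ij}|\le5$ and $\|\sum_i\operatorname{cov}(w_{ij})\|\le6$. Let $\tilde V$ be an independent Gaussian matrix with the same mean and covariance as $V$. For fixed $k$,*
$$n^{-1/2}\{s_k(V)-s_k(\tilde V)\}\to0$$
*in probability, uniformly over all such models.*

**Lemma 3.** *Let $M_n$ be deterministic nonnegative definite $n\times n$ matrices whose spectral distributions converge to the law $H$ of $v(Z)$. Suppose that $\lambda_k(M_n)\to\alpha_k$ for each $k$, for some deterministic sequence $\alpha_k\downarrow v_+$. If $\Gamma$ is an $n\times p$ standard Gaussian matrix, then $\lambda_k(n^{-1}\Gamma^\top M_n\Gamma)\to\Psi(\alpha_k)$ in probability.*

**Proof of Lemma 1.** The products below are linear in each vector factor $Y_i$ or $b_{ik}$. Such a product has mean zero if some sample index occurs in exactly one factor.

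*Proof of (8) and (9).* Put
$$\hat\kappa=\frac{n^2}p\Delta_1^\top\Delta_2=\frac1{np}\sum_{k,l}b_{1k}^\top b_{2l}.$$
Then $\mathbb E(\hat\kappa\mid X_1,X_2)=\kappa_{12}+O(1/n)$. In the expansion of $\mathbb E\hat\kappa^2$, all but $O(n)$ of the nonzero terms have their four summation indices matched in two distinct pairs outside $\{1,2\}$. Therefore
$$p^2\,\mathbb E\hat\kappa^2=\mathbb E(b_{13}^\top b_{23})(b_{14}^\top b_{24})+\mathbb E(b_{13}^\top b_{24})^2+\mathbb E(b_{13}^\top b_{24})(b_{14}^\top b_{23})+O(p^2/n).$$
The first term is $p^2\delta_p$ and the second is $\operatorname{tr}D^2$. The third is at most $\operatorname{tr}D^2$ in modulus, by Cauchy–Schwarz. Also $\mathbb E(\hat\kappa-\kappa_{12})^2=\mathbb E\hat\kappa^2-\delta_p+O(1/n)$.

Summing over the off-diagonal entries of $\Delta\Delta^\top$ gives (8) and (9). The diagonal contributes $O(1/n)$ by Proposition 1.

*First part of (10).* We have
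$$\operatorname{tr}(NL)=n^{-5}\sum_{i,i',k,k',k''}(Y_i^\top b_{i'k'})(b_{ik}^\top b_{i'k''}).$$
There are seven index positions, so a term with nonzero mean has at most three distinct indices. Terms with at most two contribute $O(1/n)$.

A nonzero term with three distinct indices has $i\ne i'$. Relabel these as $1$ and $2$. The third index, $3$, must occupy at least two of $k,k',k''$. If $k'=3$, the mean is $O(p^{3/2})$, because $\mathbb E(Y_1^\top b_{23})^2=\operatorname{tr}(\Sigma_\rho D)=O(p)$. The only other case is $k'=1$ and $k=k''=3$, with mean $p\,\mathbb E(\kappa_{12}Y_1^\top b_{21})$.

With $t_j=u_{1j}-u_{2j}$,
$$\tfrac12(Y_1^\top b_{21}+Y_2^\top b_{12})=\sum_j(6t_j^2-3|t_j|)=\tfrac p2(\kappa_{12}-1)+\tfrac14|Y_1-Y_2|^2 .$$
Since $\mathbb E(Y_1^\top Y_2)^2=\operatorname{tr}\Sigma_\rho^2=O(p)$, symmetry gives
$$\mathbb E(\kappa_{12}Y_1^\top b_{21})=\tfrac p2\delta_p-\tfrac12\mathbb E(\kappa_{12}Y_1^\top Y_2)=\tfrac p2\delta_p+O(\sqrt p).$$
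There are $n(n-1)(n-2)$ such terms, which proves the claim.

*Second part of (10).* The expectation equals $n^{-4}\mathbb E|\sum_{i,k}g_{ik}|^2$, where $g_{ik}=(Y_1^\top Y_i)b_{ik}$. The sum of the terms with $i=1$ has second moment at most $9p^3n$. For $i\ne1$ we have $\mathbb E|g_{ik}|^2\le3p\operatorname{tr}\Sigma_\rho^2=O(p^2)$, so the sum of the terms with $k=1$ has second moment $O(n^2p^2)$.

For distinct $i,k\ge2$,
$$\mathbb E(g_{ik}\mid X_1,X_i)=0,\qquad \mathbb E(g_{ik}\mid X_1,X_k)=\Theta_kY_1,\qquad \Theta_k=\mathbb E(b_{ik}Y_i^\top\mid X_k).$$
Given $X_k$, each coordinate of $b_{ik}$ has second moment one. Hence each row of $\Theta_k$ has squared norm at most $\|\Sigma_\rho\|$, and $\mathbb E|\Theta_kY_1|^2\le p\|\Sigma_\rho\|^2$.

The vectors $\Theta_kY_1$ are uncorrelated, so they contribute $O(n^3p)$. The differences $g_{ik}-\Theta_kY_1$ are uncorrelated for distinct pairs $\{i,k\}$, so they contribute $O(n^2p^2)$. All four contributions are $O(n^4)$. ∎

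**Proof of Lemma 2.** We use the spectrum universality theorem of [7, Section 2.2.1]. Let $B$ be a $d\times d$ symmetric matrix, equal to a deterministic matrix plus a sum of independent centered symmetric matrices of norm at most $r$. Put
$$\sigma^2=\|\mathbb E(B-\mathbb EB)^2\|,\qquad \sigma_*^2=\sup_{|a|=|b|=1}\operatorname{var}(a^\top Bb).$$
The theorem states that, with probability at least $1-de^{-t}$, the spectra of $B$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
$$C(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt),$$
where $C$ is universal.

For $\theta\in[0,\pi/2]$, let
$$V_\theta=V_0+(V-V_0)\cos\theta+(\tilde V-V_0)\sin\theta,\qquad B_\theta=\frac1{\sqrt n}\begin{pmatrix}0&V_\theta\\V_\theta^\top&0\end{pmatrix}.$$
All the $B_\theta$ have the same mean and covariance, with $\sigma=O(1)$ and $\sigma_*=O(n^{-1/2})$. The bound above holds for each $B_\theta$ with $r=5/\sqrt n$. Indeed, we may replace $\tilde V-V_0$ by a normalized sum of independent copies of $V-V_0$ and pass to the limit by the central limit theorem.

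Take $t=3\log n$ and a union bound over $n+1$ equally spaced values of $\theta$. The path $B_\theta$ has Lipschitz constant $O_P(\sqrt n)$, as is seen from the Frobenius norm. So with probability tending to one, the spectra of all the $B_\theta$ are within $\eta_n=O(n^{-1/6}\log n)$ of one another.

On this event, suppose that $\lambda_k(B_\theta)<\lambda_k(B_{\theta'})$. By continuity, every point between these two numbers is an eigenvalue of some matrix on the path. It is therefore within $\eta_n$ of the spectrum of $B_\theta$, and hence of one of the $k$ largest eigenvalues of $B_\theta$. The two numbers thus differ by at most $2k\eta_n$. Take $\{\theta,\theta'\}=\{0,\pi/2\}$. ∎

**Proof of Lemma 3.** Write $\psi_H$ and $\Psi_H$ to show the dependence of (4) on $H$. We use the following case of [1, Theorems 4.1 and 4.2(i)], with dimension $n$ and sample size $p$. Suppose the limit $H'\neq\delta_0$ has finite support. Suppose also that all population eigenvalues lie in this support, except for finitely many fixed spikes above it. If the $k$th spike is $\alpha$, then the $k$th sample eigenvalue, in our normalization, tends to $\Psi_{H'}(\alpha)$.

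We may take $M_n$ diagonal. Then $\Gamma^\top M_n\Gamma$ increases with each diagonal entry. Fix $0<\eta<v_+/2$. Choose $0=t_0<\dots<t_K$ with gaps below $\eta$, such that $t_{K-1}<v_+<t_K$ and none of $t_1,\dots,t_K$ is an atom of $H$. Call $[t_{l-1},t_l)$ *charged* if it has positive $H$-mass. The last interval is charged.

For an upper bound, choose $k'\ge k$ with $\alpha_{k'}<t_K$. Replace the top $k'$ eigenvalues by $\alpha_i+2\eta$. Replace each other eigenvalue by the right endpoint of its interval if that interval is charged, and by $t_K$ otherwise.

For a lower bound, choose $\alpha'$ with $\max(t_{K-1},\alpha_k-\eta)<\alpha'<\alpha_k$. Replace the top $k$ eigenvalues by $\alpha'$. Replace the other eigenvalues in charged intervals by the left endpoints, and delete the remaining $o(n)$ coordinates.

The quoted result applies to both models. It shows that $\lambda_k(n^{-1}\Gamma^\top M_n\Gamma)$ lies asymptotically between $\Psi_{H^-}(\alpha')$ and $\Psi_{H^+}(\alpha_k+2\eta)$, where $H^\pm$ are the rounded laws.

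If $t,t'\ge0$, $|t-t'|\le\eta$ and $a>t'$, then
$$\frac{t}{a+2\eta-t}\le\frac{t'+\eta}{a-t'}=\Big(1+\frac\eta a\Big)\frac{t'}{a-t'}+\frac\eta a .$$
Integrating this for $a>v_+/2$ and taking infima gives
$$\Psi_{H^+}(\alpha_k+2\eta)\le(1+C\eta)\Psi_H(\alpha_k)+C\eta,$$
$$\Psi_H(\alpha_k)\le\Psi_H(\alpha'+2\eta)\le(1+C\eta)\Psi_{H^-}(\alpha')+C\eta,$$
with $C$ depending only on $v_+$. Let $\eta\to0$. ∎

**Proof of Proposition 1.** Almost surely there are no ties, so $r_{ij}-\frac{n+1}2=\frac12\sum_k\operatorname{sign}(x_{ij}-x_{kj})$. The $i$th row of $\sqrt{1-n^{-2}}R$ is therefore
$$\frac{\sqrt3}n\sum_kA_{ik}=Y_i-\frac1n\sum_kY_k+\frac1n\sum_kb_{ik}. \tag{11}$$
Antisymmetry gives $\mathbf 1^\top\Delta=0$, so $Y_c^\top\Delta=Y^\top\Delta$. This proves (2).

Given $X_i$, the variable $n^{3/2}\Delta_{ij}$ is a sum of $n-1$ independent bounded centered variables of variance one. Hence $\mathbb E\|\Delta\|_F^2=p(n-1)/n^2$, and Hoeffding's inequality bounds the moments of $n\Delta_{ij}$. Jensen's inequality then bounds those of $\|\Delta\|_F$. ∎

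**Proof of Theorem 1.** Let $\hat C(\nu,\nu')$ be the Fourier coefficients of the measure $dC$. Then $\delta_p=p^{-2}\sum_{j,l}\delta(C_{jl})$, where
$$\delta(C)=\frac9{\pi^4}\sum_{\nu,\nu'\ne0}\frac{|\hat C(\nu,\nu')|^2}{\nu^2\nu'^2}$$
is a multiple of Rothman's dependence measure [17].

Copulas form a compact set under uniform convergence. The function $\delta$ is continuous on this set. Since the marginals are uniform, it vanishes only at the independence copula. The entry $D_{jl}$ is also a continuous function of $C_{jl}$, and it vanishes at independence.

If $f$ and $g$ are continuous and nonnegative on a compact set, and $g$ vanishes wherever $f$ does, then $g\le\eta+C_\eta f$ for each $\eta>0$. Averaging such inequalities over pairs gives
$$d_p\to0\iff\delta_p\to0,\qquad \delta_p\to0\implies\operatorname{tr}D^2=o(p^2).$$

Now $\|\Delta\|^4\le\operatorname{tr}N^2\le\|\Delta\|^2\|\Delta\|_F^2$, and the right side is uniformly integrable. So (8) proves the first assertion.

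Assume that $\|\Sigma_\rho\|$ is bounded. We have
$$\|L\|^2=\|n^{-1}\Delta^\top YY^\top\Delta\|\le\|\Delta\|\,\|n^{-1}YY^\top\Delta\|_F. \tag{12}$$
If $d_p\to0$, then (2), (10) and (12) give $\|\boldsymbol\rho_n-\bar W_n\|\to0$.

Conversely, suppose that this norm tends to zero in probability. Then so does
$$|\operatorname{tr}\{N(L+L^\top+N)\}|\le\|\Delta\|_F^2\,\|L+L^\top+N\| .$$
The right side has bounded second moment, by (10), (12) and Proposition 1. So the expectation of the trace tends to zero. By (8) and (10), that expectation is at least $2y^2\delta_p+o(1)$. Hence $\delta_p\to0$. ∎

**Proof of Theorem 2.** (i) Here $\operatorname{tr}D^2\le p\|D\|=o(p^2)$, so (9) gives
$$\|\Delta\|^2=\frac pn\,\|n^{-1}(\kappa_{ik})\|+o_P(1).$$
The Fourier series of $q$ gives $\kappa_{ik}=\langle\Phi(X_i),\Phi(X_k)\rangle$, with unit vectors $\Phi(x)$ in a Hilbert space. Thus $\|n^{-1}(\kappa_{ik})\|$ is the norm of $n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$.

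This average is within $O_P(n^{-1/2})$ of its mean in Hilbert–Schmidt norm. The mean has the same norm as the integral operator with kernel $\kappa$, which is an average of $p$ operators of norm $3/\pi^2$. Hence $\|\Delta\|^2\le3y/\pi^2+o_P(1)$. Apply Weyl's inequality to (2).

(ii) Let $a$ be a unit top eigenvector of $D$, and put $g(X_1,X_2)=a^\top b_{12}/\sqrt p$. Then $|g|\le\sqrt3$, and $\mathbb Eg^2=\|D\|/p\ge c>0$ for large $n$. Since $\sum_j|a_j|\le\sqrt p$, some $j$ satisfies
$$|\mathbb E\,g(X_1,X_2)\beta(u_{1j}-u_{2j})|\ge c.$$
Truncate the series (1) in $L^2$, at a level depending only on $c$. We obtain sines or cosines $\phi,\phi'$ of multiples of $2\pi F_j(x_j)$ such that
$$|\mathbb E\,g(X_1,X_2)\phi(X_1)\phi'(X_2)|\ge c'>0,$$
with $c'$ depending only on $c$. So $\bar g(x)=\mathbb E\,\phi(X_1)g(X_1,x)$ is bounded and centered, with variance at least $c'^2$.

The vector $f=n^{-1/2}(\phi(X_i))_i$ has norm at most one. The kernel $\phi(x)g(x,x')-\bar g(x')$ is bounded and degenerate, so
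$$f^\top\Delta a=\frac{\sqrt p}{n^2}\sum_{i,k}\phi(X_i)g(X_i,X_k)=\frac{\sqrt p}{n}\sum_k\bar g(X_k)+o_P(1).$$
Chebyshev's inequality gives $n^{-1/2}|f^\top Y_ca|\le\|\Sigma_\rho\|^{1/2}+o_P(1)$. By (2),
$$\sqrt{\lambda_1(\boldsymbol\rho_n)}\ge\sqrt y\,\Big|\frac1{\sqrt n}\sum_k\bar g(X_k)\Big|-\|\Sigma_\rho\|^{1/2}-o_P(1).$$
The Berry–Esseen theorem completes the proof. ∎

**Proof of Proposition 2.** Define
$$S_z(u)=\mathbb E\{\operatorname{sign}(u-U)\mid Z=z\},\qquad c(z;z',z'')=\operatorname{cov}\{S_{z'}(U),S_{z''}(U)\mid Z=z\}.$$
We have $\mathbb Ef(Z)S_Z(u)=2G_f(u)-\mathbb Ef$. In particular, $\mathbb ES_Z(u)=2u-1$ and $3\mathbb Ec(z;Z',Z'')=v(z)$, for independent copies $Z',Z''$ of $Z$. Therefore (6) equals
$$3\,\mathbb E\,c(Z;Z',Z'')\{f(Z)-f(Z')\}\{f(Z)-f(Z'')\}.$$
Expanding the product shows that $\mathcal T$ is multiplication by $v$ plus the operator with bounded kernel
$$J(z,z')=3\,\mathbb E\{c(Z;z,z')-c(z;Z,z')-c(z';z,Z)\}. \tag{13}$$
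Also $G_1(u)=u$, so $\mathcal T1=0$.

Now let $\rho=0$ and $\mathbb Ef=0$. The function $G_f$ vanishes at $0$ and $1$, and has derivative $\mathbb E\{f(Z)\mid U=u\}$. Since $\mathbb E(U\mid Z)=\frac12$,
$$\mathbb E\operatorname{cov}\{f(Z)U,G_f(U)\mid Z\}=\int_0^1(u-\tfrac12)G_f\,dG_f=-\tfrac12\int_0^1G_f^2 .$$
Moreover $\mathbb E\{G_f(U)\mid Z\}=\frac12\mathcal Hf(Z)$, so
$$\mathbb E\operatorname{var}\{G_f(U)\mid Z\}=\int_0^1G_f^2-\tfrac14\|\mathcal Hf\|^2.$$
Substituting both identities in (6) gives (7). ∎

**Proof of Theorem 3.** In Steps 1 and 2 we condition on $Z_1,\dots,Z_n$. The entries $u_{ij}$ are then independent, and the columns of $R$ are i.i.d.

*Step 1: projection of the ranks.* Consider one column $u_1,\dots,u_n$. Put $h_{ik}=h(Z_i,Z_k)$ and $a_{ik}=S_{Z_k}(u_i)-h_{ik}$. For $i\ne k$, Hoeffding's decomposition reads
$$\operatorname{sign}(u_i-u_k)=h_{ik}+a_{ik}-a_{ki}+\zeta_{ik}.$$
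The remainder $\zeta_{ik}=-\zeta_{ki}$ is centered given either $u_i$ or $u_k$. It satisfies $|\zeta_{ik}|\le4$ and $\mathbb E\zeta_{ik}^2\le1$. By (11), the column of $\sqrt{1-n^{-2}}R$ equals $\mu+\sum_iw_i+\zeta$, where
$$\mu_i=\frac{\sqrt3}n\sum_kh_{ik},\qquad w_i=\frac{\sqrt3}n\sum_ka_{ik}(e_i-e_k),\qquad \zeta_i=\frac{\sqrt3}n\sum_{k\ne i}\zeta_{ik}.$$

The covariance matrix of $\zeta$ has diagonal entries at most $3/n$. Its other entries are at most $3/n^2$ in modulus, so its norm is at most $6/n$. Conditioning on $u_i$ gives $\mathbb E\zeta_i^4=O(n^{-2})$, and hence $\mathbb E|\zeta|^4=O(1)$. The matrix $\Xi$ formed by the $p$ independent centered columns $\zeta$ thus satisfies
$$\mathbb E\|\Xi\|^4\le\mathbb E\operatorname{tr}(\Xi^\top\Xi)^2\le p\,\mathbb E|\zeta|^4+p^2\operatorname{tr}\{\operatorname{cov}(\zeta)^2\}=O(n).$$
So $\|\Xi\|/\sqrt n\to0$ in probability, and $\Xi$ may be discarded.

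The vectors $w_i$ are independent and centered, with $|w_i|^2\le12+12/n\le25$. Put $T_n=\sum_i\operatorname{cov}(w_i)$. For $f\in\mathbb R^n$, Cauchy–Schwarz gives
$$f^\top T_nf\le\frac3n\sum_{i,k}(f_i-f_k)^2\le6|f|^2.$$
By Lemma 2, it suffices to study the top singular values of
$$\tilde V=\mu\mathbf 1^\top+T_n^{1/2}\Gamma,$$
where $\Gamma$ is an independent $n\times p$ standard Gaussian matrix.

*Step 2: removal of the mean.* Averaging over the latent variables gives $\mathbb E\sum_i\{\mu_i-m(Z_i)\}^2=O(1)$. Hence $|\mu|=O_P(1)$ if $\rho=0$, and $|\mu|^2/n\to\rho$ in general.

Suppose $\rho=0$. By rotation invariance, we may replace $\mathbf 1$ by $\sqrt p\,g/|g|$, with an independent $g\sim N(0,I_p)$. Replacing this vector by $g$ changes the matrix by $O_P(1)$ in norm. The resulting matrix has i.i.d. $N(0,M_n)$ columns, where
$$M_n=T_n+\mu\mu^\top.$$

Suppose $\rho>0$. In orthonormal bases beginning with $\mu/|\mu|$ and $\mathbf 1/\sqrt p$,
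$$\tilde V=\begin{pmatrix}a&b^\top\\c&B\end{pmatrix}=\begin{pmatrix}1&0\\c/a&I\end{pmatrix}\begin{pmatrix}a&0\\0&B-cb^\top/a\end{pmatrix}\begin{pmatrix}1&b^\top/a\\0&I\end{pmatrix}.$$
Here $a^2/(np)\to\rho$, while $|b|$, $|c|$ and $\|B\|$ are $O_P(\sqrt n)$. The outer factors are $I+O_P(n^{-1/2})$. It follows that $s_1(\tilde V)^2/(np)\to\rho$ and $s_{k+1}(\tilde V)=s_k(B)+O_P(1)$. The matrix $B$ has the singular values of $p-1$ i.i.d. $N(0,M_n)$ columns, where now
$$M_n=\Pi_nT_n\Pi_n$$
and $\Pi_n$ is the projection onto $\mu^\perp$.

*Step 3: approximation of $T_n$.* Write $c_{i;kl}=c(Z_i;Z_k,Z_l)$. Then
$$T_n=\frac3{n^2}\sum_{i,k,l}c_{i;kl}(e_i-e_k)(e_i-e_l)^\top,$$
so that
$$(T_n)_{ab}=I(a=b)\,\frac3{n^2}\sum_{k,l}c_{a;kl}+\frac3{n^2}\sum_i(c_{i;ab}-c_{a;ib}-c_{b;ai}).$$
By McDiarmid's inequality given $Z_a$, and a union bound,
$$\max_a\Big|\frac3{n^2}\sum_{k,l}c_{a;kl}-v(Z_a)\Big|\to0\quad\text{in probability}.$$
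The second term of $(T_n)_{ab}$ differs from $J(Z_a,Z_b)/n$ by an error with second moment $O(n^{-3})$. The matrix of these errors has Frobenius norm $O_P(n^{-1/2})$. Thus
$$\big\|T_n-\operatorname{diag}\{v(Z_a)\}-n^{-1}\{J(Z_a,Z_b)\}_{n\times n}\big\|\to0\quad\text{in probability}. \tag{14}$$
The kernel matrix in (14) has bounded Frobenius norm, and $M_n-T_n$ has rank at most two. So the spectral distribution of $M_n$ tends to $H$ in probability.

*Step 4: the top eigenvalues of $M_n$.* We claim that $(\lambda_k(M_n))_k\to(\alpha_k)_k$ in finite dimensional distribution. By (14), we may replace $T_n$ by its approximation.

Fix a small $\eta>0$. Choose a finite partition of the latent space into cells of positive probability, and let $v^\eta,J^\eta,h^\eta$ be the cell averages. We can arrange that $|v-v^\eta|\le\eta$ almost surely, and that $J-J^\eta$ and $h-h^\eta$ have $L^2$ norm at most $\eta$. Define $\mu^\eta$, $M_n^\eta$ and $\mathcal M^\eta$ from these step functions.

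The diagonal matrix changes by at most $\eta$. The change in the kernel matrix has mean squared Frobenius norm at most $\eta^2+O(1/n)$. If $\rho=0$, both $h$ and $h^\eta$ have zero row means, so $\mathbb E|\mu-\mu^\eta|^2\le3\eta^2$. If $\rho>0$, then $\mathbb E|\mu-\mu^\eta|^2\le3n\eta^2$ while $|\mu|^2/n\to\rho$. In both cases,
$$\lim_{\eta\to0}\limsup_{n\to\infty}\Pr(\|M_n-M_n^\eta\|>t)=0\quad\text{for every }t>0.$$
Likewise $\|\mathcal M-\mathcal M^\eta\|\to0$ in probability. Here $\xi$ and $\xi^\eta$ are built by applying $\sqrt3\mathcal H$ and $\sqrt3\mathcal H^\eta$ to the same Gaussian white noise, so that $\mathbb E\|\xi-\xi^\eta\|^2\le3\eta^2$. By the min–max principle, it suffices to prove the claim for step functions.

For step functions, split $\mathbb R^n$ into the vectors that are constant on cells and their orthogonal complement. Both subspaces are invariant under $M_n^\eta$. On the complement, the eigenvalues are the values of $v^\eta$, with multiplicities tending to infinity.

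On the first subspace, use the basis of normalized cell indicators, and let $\hat\pi_a$ be the empirical frequency of cell $a$. If $\rho=0$, the matrix has entries
$$v_a^\eta I(a=b)+\sqrt{\hat\pi_a\hat\pi_b}\,(J^\eta_{ab}+\xi_{n,a}\xi_{n,b}),\qquad \xi_{n,a}=\sqrt{3/n}\sum_kh^\eta(a,Z_k).$$
By the law of large numbers and the central limit theorem, it converges in distribution to the restriction of $\mathcal M^\eta$ to functions constant on cells. If $\rho>0$, the product $\xi_{n,a}\xi_{n,b}$ is absent, and the matrix is compressed to the orthogonal complement of $\mu^\eta$. The coordinates of $\mu^\eta/\sqrt n$ converge to those of the cell average of $m$, so the same conclusion holds.

On the remaining functions, $\mathcal M^\eta$ acts as multiplication by $v^\eta$. This proves the claim.

*Step 5: conclusion.* The conditional law of the spectrum of $\Gamma^\top M_n\Gamma$ depends only on the spectrum of $M_n$. By Skorokhod's representation, we may assume that the convergences in Steps 3 and 4 of the spectral distribution and of the top eigenvalues hold almost surely. Lemma 3, with $p-k_0$ columns, then gives the result for $\boldsymbol\rho_n$.

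For $W_n$, apply Lemma 2 directly to $Y$, with $w_{ij}=\{Y_{ij}-m(Z_i)\}e_i$. In this case $\mu_i=m(Z_i)$ and $T_n=\operatorname{diag}\{v(Z_i)\}$. Step 2 applies unchanged, and interlacing gives $\lambda_k(M_n)\to v_+$ for every $k$. Hence $\lambda_{k_0+k}(W_n)\to\lambda_+$. The same holds for $\bar W_n$, because $\lambda_{k+1}(W_n)\le\lambda_k(\bar W_n)\le\lambda_k(W_n)$. ∎

**Proof of Corollary 1.** If $\tau=0$, then $\xi=0$ and $\mathcal M$ is deterministic. If $\tau>0$, then $\|\xi\|$ is finite with unbounded support. Since $\mathcal T\ge0$, we have $\Psi(\alpha_1)\ge y\alpha_1\ge y\|\xi\|^2$. This proves (i).

For (ii), define $\mathcal B:L^2\to L^2[0,1]$ by
$$\mathcal Bf(u)=\mathbb E\big[f(Z)\{\Pr(U\le u\mid Z)-u\}\big].$$
By (7), $\mathcal T=I+24\mathcal B^*\mathcal B$ on functions of mean zero. Both $\mathcal T$ and $\mathcal B$ annihilate constants. Conditional independence shows that $\mathcal B\mathcal B^*$ has kernel $C(u,u')-uu'$. Hence $\alpha_k=1+\theta_k$. Finally, $\psi(a)=ya+a/(a-1)$ attains its minimum $(1+\sqrt y)^2$ at $a=1+y^{-1/2}$. ∎
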